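# Convergence rate of the information loss caused by the random sample size in estimating the shape of a Poisson intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single realization of a Poisson process with intensity $nf$ on $[0,1]$ is compared with exactly $n$ independent observations from the density $f$. The shape $f$ has Hölder smoothness $\beta>0$ and is bounded away from zero. The one-sided Le Cam deficiency of the Poisson experiment, that is, the largest increase of a bounded risk caused by the randomness of the sample size, is found up to logarithmic factors for every $\beta$. Its exponent changes form at $\beta=1/2$, $1$ and $(1+\sqrt2)/2$. Beyond the last point the deficiency decreases at the mean-square error rate $n^{-2\beta/(2\beta+1)}$, the square of the previously known bound.

## 1. Introduction and problem statement

Arrivals of customers, failures of equipment and detections of particles are commonly described by non-homogeneous Poisson processes [1]. Often only the shape of the intensity is of interest. Its estimation then differs from density estimation in one respect: the number of observations is random.

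Kitaeva, Kolupaev, Stepanova and Zhukovskiy [2] show that this randomness does not affect the mean-square error rate of a kernel estimator. Bening [3] computes the effect of a random sample size on certain other procedures. Here we ask how large the effect can be over all decision problems with bounded loss.

The comparison of Poisson and fixed sample sizes goes back to Le Cam [4], who related it to the information contained in additional observations. Mammen [5] found the order of that information in parametric models. Asymptotic equivalence of the two experiments on Hölder classes was used by Nussbaum [6] for $\beta>1/2$ and proved by Low and Zhou [7] for all $\beta>0$. The best rate known to us is due to Ray and Schmidt-Hieber [8, Theorem 1]. On a Hölder ball of densities bounded away from zero, both deficiencies are

$$O\big(n^{-\beta/(2\beta+1)}\log n\big).\tag{1}$$

This bound is obtained by manufacturing the missing observations, an operation studied in general by Axelrod et al. [9]. It pays for every shortage of points and gains nothing from a surplus. We show that, on passing from the Poisson process to the fixed sample, surplus and shortage can be made to cancel, and we find how far the cancellation can go.

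Fix $\beta>0$, $L>0$ and $0<\rho<1$. Let $\Sigma$ be the set of probability densities on $[0,1]$ such that

$$\rho\le f\le1/\rho,\qquad |f^{(r)}(x)-f^{(r)}(y)|\le L|x-y|^{\beta-r},\quad r=\lceil\beta\rceil-1 .$$

Let $\Pi_{nf}$ be the law of the Poisson process with intensity $nf$, where $n$ is given. It consists of $N\sim\mathrm{Poisson}(n)$ independent points with density $f$. Let $P_f^n$ be the law of exactly $n$ such points. The deficiency is

$$\delta_n=\inf_{\mathsf M}\sup_{f\in\Sigma}\|\mathsf M\Pi_{nf}-P_f^n\|,$$

where $\mathsf M$ runs over Markov kernels and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. For losses in $[0,1]$, every procedure based on $n$ observations can be imitated from the Poisson data with additional risk at most $\delta_n$. No smaller number has this property [10].

We prove that, for some $C=C(\beta,L,\rho)$ and all large $n$,

$$\frac{n^{-\gamma(\beta)}}{(\log n)^{C}}\le\delta_n\le(\log n)^Cn^{-\gamma(\beta)},\qquad
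\gamma(\beta)=\begin{cases}\beta/(2\beta+1),&0<\beta\le1/2,\\ \beta/2,&1/2\le\beta\le1,\\ \beta-1/2,&1\le\beta\le(1+\sqrt2)/2,\\ 2\beta/(2\beta+1),&\beta\ge(1+\sqrt2)/2.\end{cases}\tag{2}$$

The upper bound for $\beta\le1/2$ is (1). All other parts of (2) are established below.

## 2. Upper bounds for the deficiency

Denote $\varepsilon=n^{-\beta/(2\beta+1)}$ and $\beta'=\min(\beta,3/2)$. Throughout, $n$ is large, and the positive constants $C,c$ depend only on $\beta,L,\rho$. The letter $\ell$ stands for a power of $\log n$ whose exponent may change between occurrences, while $\ell_0,\ell_1$ are fixed powers. A quantity is *negligible* if it is uniformly $O(n^{-A})$ for every $A$. An event holds *typically* if its complement has negligible probability.

We shall use the following observation:

$$dQ/dP\ge e^{\Lambda}\quad\Longrightarrow\quad\|Q-P\|=E_P(1-dQ/dP)_+\le E_P\min(1,|\Lambda|).\tag{3}$$

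When $Q$ is a mixture, Jensen's inequality allows us to take for $\Lambda$ the average of the log-likelihood ratios.

We first localize by splitting the sample, as in [6–8]. Typically $|N-n|\le\sqrt n\log n$, and we condition on this event. Set aside $\lfloor n/2\rfloor$ randomly chosen points, with empirical measure $\hat F$. Bernstein's inequality on a grid of mesh $1/n$ shows that typically, for all intervals $I$,

$$\Big|\hat F(I)-\int_If\Big|\le\log^2n\,\sqrt{\max(|I|,1/n)/n}.$$

Let $g$ be the first element of a countable, uniformly dense subset of $\Sigma$ that satisfies these inequalities with the right side doubled. If there is none, put $g=1$. Convolve $f-g$ with a smooth kernel of order $\lceil\beta\rceil$, one-sided near the endpoints, with bandwidth $h_n=n^{-1/(2\beta+1)}$. Integration by parts gives, typically,

$$\|f-g\|_\infty\le Ch_n^\beta+\ell(nh_n)^{-1/2}\le\ell\varepsilon .$$

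Apply the distribution function $G$ of $g$ to the remaining points. Their density becomes $p=(f/g)\circ G^{-1}$. It has bounded Hölder norm of order $\beta'$, and its averages $\bar p(I)$ over intervals typically satisfy

$$\|p-1\|_\infty\le\ell_0\varepsilon,\qquad|\bar p(I)-1|\le\ell_0(n|I|)^{-1/2}.\tag{4}$$

It suffices to convert these points into $\lceil n/2\rceil$ points with density $p$. We then apply $G^{-1}$, restore the points set aside, and order the result at random.

Renaming $\lceil n/2\rceil$ as $n$, we arrive at the following problem. We observe $bn$ independent points from a density $p$ as above and must imitate $P_p^n$. Here $b=1+\eta$ is random and observed, $|\eta|\le2\log n/\sqrt n$, and the mean of $\eta$ is negligible. Averaging over $\eta$ is denoted by $E_\eta$.

The first construction uses dyadic quantile coupling, a device from [11, 12]. Let $\mathsf T_{r,s}$ be the conditional law of $B$ given $A$, where $A\sim\mathrm{Bin}(r,\frac12)$ and $B\sim\mathrm{Bin}(s,\frac12)$ are nondecreasing functions of one standard normal variable $Z$. Let $H$ be the Hellinger distance.

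**Lemma 1 (the binomial coupling).** *Let $c\sqrt n\le r\le Cn$ and $|r/s-1|\le\ell r^{-1/2}$.*

*(a) If $|A-r/2|\le\ell\sqrt r$, then $|B-s/2-\sqrt{s/r}\,(A-r/2)|\le2$.*

*(b) If $|\tau|\le\ell r^{-1/2}$ and $\tau^*=\tau(\sqrt{r/s}+O(\ell/r))$, then, up to a negligible term,*

$$H\big(\mathsf T_{r,s}\mathrm{Bin}(r,\tfrac12+\tau),\ \mathrm{Bin}(s,\tfrac12+\tau^*)\big)\le\ell|\tau|r^{-1/2}.$$

**Proof.** Put $T=r/2+Z\sqrt r/2$. By Stirling's formula,

$$P(A=x)=P(|T-x|\le1/2)\,(1+O(\ell/r)),\qquad|x-r/2|\le\ell\sqrt r .$$

Sum from the nearer tail, using this formula on a wider range of the same form. We find that $\{A=x\}$ is an interval of values of $T$ with endpoints $x\pm\frac12+O(\ell r^{-1/2})$; compare [13]. Likewise $\{B=y\}$ has endpoints $w(y)\pm\frac12+O(\ell r^{-1/2})$, where $w(y)=r/2+\sqrt{r/s}\,(y-s/2)$. This gives (a).

On the latter interval the density of $T$ is constant up to a factor $1+O(\ell r^{-1/2})$. The average of the nearest-integer function over a unit interval is the centre of the interval. Hence, given $B=y$, the variable $A-w(y)$ is bounded and has mean $O(\ell r^{-1/2})$.

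Put $\vartheta=\log\frac{1+2\tau}{1-2\tau}$, and define $\vartheta^*$ from $\tau^*$ in the same way. Relative to $\mathrm{Bin}(s,\frac12)$, the two laws in (b) have densities proportional to

$$E[e^{\vartheta A}\mid B=y]=\exp\{\vartheta w(y)+O(\ell|\tau|r^{-1/2})\}\quad\text{and}\quad e^{\vartheta^*y}.$$

Since $\vartheta^*-\vartheta\sqrt{r/s}=O(\ell|\tau|/r)$, their ratio is constant up to a factor $1+O(\ell|\tau|r^{-1/2})$ on $|y-s/2|\le\ell\sqrt s$. This set is typical under both laws, and (b) follows. ∎

**Theorem 1 (the upper bound for rough intensities).** *If $1/2<\beta\le1$, then $\delta_n\le\ell n^{-\beta/2}$.*

**Proof.** Fix $b$ and put $p^*=1+\sqrt b\,(p-1)$. We first imitate $P^n_{p^*}$, so that a surplus of points becomes a stronger signal.

Take $J$ with $2^J\le\sqrt n<2^{J+1}$. For a dyadic interval $v$, let $X_v$ be its number of points and let $v0$ be its left half. Define output counts $Y_v$ down to level $J$. Start from $Y_{[0,1]}=n$, and obtain $Y_{v0}$ from $X_{v0}$ by the kernel $\mathsf T_{X_v,Y_v}$.

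Let $\frac12+\tau_v$ and $\frac12+\tau_v^*$ be the conditional probabilities of $v0$ given $v$ under $p$ and $p^*$. At level $j$, the Hölder condition and (4) give

$$|\tau_v|\le C\min\big(2^{-j\beta},\ell_0\sqrt{2^j/n}\big),\qquad\tau_v^*=\sqrt b\,\tau_v\,\bar p(v)/\bar p^*(v)=\sqrt b\,\tau_v\big(1+O(\ell2^j/n)\big).$$

Typically $X_v\asymp n2^{-j}$ and $|X_{v0}-X_v/2|\le\ell_1\sqrt{X_v}$ for all $v$, with a suitable $\ell_1$. Put $Z_v=X_v-bY_v$, which vanishes at the root. Lemma 1(a) gives, inductively,

$$Z_{v0}=\tfrac12Z_v+(X_{v0}-\tfrac12X_v)\Big(1-\sqrt{b(1-Z_v/X_v)}\Big)+O(1).$$

Thus $|Z_{v0}|\le\frac34|Z_v|+C\ell_1\log n$, and the same holds for the right half. Consequently $|Z_v|\le4C\ell_1\log n$ at all levels, and Lemma 1(b) applies at every node.

The distance between the laws of two sequences is at most the sum of the expected distances between their successive conditional laws. By convexity, we may condition the actual law on additional variables. Given both families of counts down to level $j$, the next splits are independent. Squared Hellinger distance is subadditive on products, so this level contributes at most

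$$\ell\big(2^j\cdot2^{-2j\beta}\cdot2^j/n\big)^{1/2}\le\ell n^{-\beta/2}.$$

The output counts are therefore within $\ell n^{-\beta/2}$ of their law under $P^n_{p^*}$.

In each interval of level $J$ we have $|X_v-Y_v|\le\ell$. Delete random points or add uniform points until there are $Y_v$ of them. Let $p_v$ and $U_v$ be the normalized restriction of $p$ and the uniform density on $v$. Adding one uniform point to $r-1$ points from $p_v$ and shuffling gives the likelihood ratio $r^{-1}\sum_i(U_v/p_v)(x_i)$, as in [9]. Its variance is at most $C2^{-2J\beta}/r$. By the triangle inequality, the Hellinger error in one interval is at most $\ell2^{-J\beta}n^{-1/4}$. Over all intervals it is at most $\ell n^{-\beta/2}$. Replacing each $p_v$ by $p_v^*$ costs $C\sqrt n\,|\eta|2^{-J\beta}\le\ell n^{-\beta/2}$. So the output is within $\ell n^{-\beta/2}$ of $P^n_{p^*}$.

It remains to average over $\eta$. Put $u=1-1/p$, so that $\int up=0$ and $|u|\le\ell\varepsilon$. Both $E_\eta(\sqrt b-1)$ and $E_\eta(\sqrt b-1)^2$ are $O(\ell/n)$. Apply (3) with $\Lambda=\sum_iE_\eta\log\{1+(\sqrt b-1)u(Y_i)\}$. We get

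$$\|E_\eta P^n_{p^*}-P^n_p\|\le\frac{\ell}{n}\big(\sqrt n\,\varepsilon+n\varepsilon^2\big)\le\ell\varepsilon^2\le\ell n^{-\beta/2}.\qquad∎$$

For smoother intensities it is better to move every point slightly.

**Theorem 2 (the upper bound for smooth intensities).** *If $\beta>1$, then $\delta_n\le\ell\,(n^{1/2-\beta}+n^{-2\beta/(2\beta+1)})$.*

**Proof.** Since $1/n\le\varepsilon^2$, it suffices to obtain the bound $\ell(n^{1/2-\beta'}+\varepsilon^2)$.

Send each point $x$ to $\pm x/2$ on the circle $\mathbb R/\mathbb Z$, with a random sign. Folding the circle reverses this operation. The new density, again called $p$, satisfies (4) for arcs after an increase of $\ell_0$. Both $p$ and $h=\log p$ are Lipschitz. Their first-order Taylor remainders are $O(s^{\beta'})$ on arcs of length $s$ that avoid the two *corners* $0$ and $1/2$.

Consider configurations $W_0<\dots<W_n=W_0+1$, taken modulo 1, with gaps $S_j=W_{j+1}-W_j$. Let $\mu_b$ be the law under which $W_0$ is uniform and the gaps have, independently of $W_0$, the Dirichlet$(b,\dots,b)$ law. Let $\nu_b$ be the image of $\mu_b$ under $F^{-1}$, where $F(x)=\int_0^xp$. Then $\nu_1$ is $P^n_p$ listed in cyclic order from a random sample point. A change of variables gives

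$$\log\frac{d\nu_b}{d\mu_b}=\sum_{j<n}h(W_j)+\eta\sum_{j<n}\log\bar p([W_j,W_{j+1}]).\tag{5}$$

We pass from the data to $\nu_b$, and then from $\nu_b$ to $\nu_1$.

*Step 1. Changing the number of points.* Let $k=bn$, let $\mathsf G$ be a standard gamma process, and let $\omega,U$ be uniform on $[0,1]$, all independent. Put

$$Q(s)=\omega+\mathsf G(s)/\mathsf G(k),\quad0\le s\le k,\qquad Q(s+k)=Q(s)+1 .$$

This is a randomly rotated Dirichlet process [14]. The unordered points $X_i=Q(U+i)$, $0\le i<k$, form a uniform sample on the circle. The points $W_j=Q(jb)$ have law $\mu_b$. Apply to the data the conditional law of $W$ given the set $\{X_i\}$.

Under $p$, the output has $\mu_b$-density $E_0[\exp\sum_ih(X_i)\mid W]$, where $E_0$ refers to the coupling just described. Averaging over $U$ gives

$$E_0\Big[\sum_ih(X_i)\Bigm|W\Big]=\int_0^kE_0[h(Q(s))\mid W]\,ds=b\sum_jh(W_j)+b\sum_jq(W_j,S_j),$$

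where

$$q(x,s)=Eh(x+s\mathsf B)-\tfrac12\{h(x)+h(x+s)\}.$$

Here $\mathsf B$ has the Beta$(b\varphi,b(1-\varphi))$ law with $\varphi$ uniform on $[0,1]$, so $E\mathsf B=1/2$. Both $q(x,s)$ and $\log\bar p([x,x+s])-\frac12\{h(x)+h(x+s)\}$ are $O(s)$. They are $O(s^{\beta'})$ if the arc contains no corner.

Put $s_0=\log^3n/n$. By Jensen's inequality and (5), when all $S_j\le s_0$ the log-density of the output relative to $\nu_b$ is at least

$$b\sum_jq(W_j,S_j)-\ell n^{1/2-\beta'}.\tag{6}$$

We first estimate the sum under $\nu_1$. Consecutive pairs $(x,x+s)$ have intensity

$$w_s(x)=n(n-1)p(x)p(x+s)\Big(1-\int_x^{x+s}p\Big)^{n-2}.$$

For $s\le s_0$, its Lipschitz constant in $x$ is at most $\ell n^2$. Further, $q(x,s)=\int_0^sh'(x+y)\kappa(y/s)\,dy$, where $\kappa(y)=P(\mathsf B>y)-\frac12$ has integral zero on $[0,1]$. Therefore

$$\Big|\int w_s(x)q(x,s)\,dx\Big|=\Big|\int_0^s\kappa(y/s)\int h'(x)\{w_s(x-y)-w_s(x)\}\,dx\,dy\Big|\le\ell n^2s^2 .$$

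So the sum over gaps not exceeding $s_0$ has mean $O(\ell/n)$. Those among them that contain a corner contribute $O(\ell/n)$. The sum over the others changes by $O(s_0^{\beta'})$ when one sample point is replaced. By McDiarmid's inequality and a union bound for the gaps,

$$\max_jS_j\le s_0,\qquad\Big|\sum_jq(W_j,S_j)\Big|\le\ell n^{1/2-\beta'}\tag{7}$$

outside an event of $\nu_1$-probability at most $e^{-c\log^3n}$.

With $C_b=\Gamma(nb)/\Gamma(b)^n$ we have $-(\log C_b)''\le Cn$. Hence

$$\int(d\nu_b/d\nu_1)^2\,d\nu_1=\frac{C_b^2}{C_1C_{2b-1}}\le e^{Cn\eta^2}\le e^{C\log^2n}.$$

By the Cauchy–Schwarz inequality, (7) is typical under $\nu_b$ too. Now (3) and (6) show that the output is within $\ell n^{1/2-\beta'}$ of $\nu_b$.

*Step 2. Correcting the law of the gaps.* Bisect the index interval $[0,n]$ repeatedly at integer midpoints, rounding down. A node $v$ of this tree consists of $R=r+s\ge2$ gaps, where $|r-s|\le1$. Let $x<x'$ be its endpoints, let $y$ be its splitting point, with $r$ gaps to the left, and put

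$$V=\frac{y-x}{x'-x},\qquad z_v=\sqrt R\Big(\log\frac V{1-V}-\log\frac rs\Big).$$

Under $\mu_b$ the ratios $V$ are independent Beta$(rb,sb)$ variables. Thus $z_v$ has density proportional to $e^{-b\phi(z)}$, where $\phi(0)=\phi'(0)=0$ and $\phi''=V(1-V)$. In particular, $c(|z|-1)\le\phi(z)\le z^2/8$, uniformly in $r,s$.

Keep $W_0$, and apply to every $z_v$ the increasing map that carries its law for $b$ to its law for $1$. This is a bijection $W\mapsto Y$ that carries $\mu_b$ to $\mu_1$. Let $P_b$ be the image of $\nu_b$, so that $P_1=\nu_1$. We must show that

$$\|E_\eta P_b-P_1\|\le\ell(n^{1/2-\beta'}+\varepsilon^2).\tag{8}$$

Fix $Y$ and regard its preimage as a function of the continuous parameter $b$, where $|b-1|\le2\log n/\sqrt n$. Dots denote derivatives in $b$. Let $m_b$ be the mean of $\phi$ under the density proportional to $e^{-b\phi}$. Differentiating the distribution function gives

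$$\dot z=-\int_z^\infty(\phi(w)-m_b)\,e^{-b(\phi(w)-\phi(z))}\,dw .$$

For $w\ge z\ge0$, convexity gives $\phi(w)-\phi(z)\ge\phi(w-z)$. So the right side and its first partial derivatives in $b$ and $z$ are bounded by a fixed polynomial in $|z|$. For $z\le0$, use the integral over the other tail. Consequently, if $|z|\le\ell$ for one value of $b$, then throughout the range $z$ varies by at most $\ell n^{-1/2}$ and $|\dot z|+|\ddot z|\le\ell$.

Put $\ell_1=\ell_0\log^3n$. Call a node *regular* if it and all its ancestors satisfy $|z|\le\ell_1$ at $b=1$. At a regular node, $V=(r/R)e^{O(\ell_1/\sqrt R)}$ and $1-V=(s/R)e^{O(\ell_1/\sqrt R)}$. Multiply these relations along a branch. If the ancestors of $v$ are regular, we obtain $x'-x\asymp R/n$ for $R\ge\ell_1^2$, and hence $x'-x\le\ell R/n$ for every $R$.

Order the nodes by levels. Let $\mathcal F_v$ be generated by $Y_0$ and the splits preceding $v$. If the ancestors of $v$ are regular, then

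$$P_b(v\text{ is not regular}\mid\mathcal F_v)\ \text{ is negligible.}\tag{9}$$

Indeed, under $\nu_b$ the variable $z_v+\sqrt R\log\{\bar p([x,y])/\bar p([y,x'])\}$ has conditional density proportional to $e^{-b\phi}$. It is typically at most $\log^2n$ in absolute value. If $R\ge\ell_1^2$, both subarcs then have length of order $R/n$, and (4) bounds the second summand by $C\ell_0$. If $R<\ell_1^2$, that summand is $O(\ell\varepsilon)$. This proves (9).

*Step 3. Cancellation.* Comparing the conditional densities of the splits under $\nu_b$ and $\mu_b$, we get

$$\log\frac{dP_b}{dP_1}=\sum_v\{\lambda_v(b)-\lambda_v(1)\},\qquad\lambda_v=\log\frac{p(y)}{\bar p([x,x'])}+\Phi(b,D),$$

where

$$D=\frac{\bar p([x,y])-\bar p([y,x'])}{\bar p([x,x'])},\qquad\Phi=(rb-1)\log\{1+(1-V)D\}+(sb-1)\log(1-VD).$$

All quantities are evaluated at the preimage of $Y$.

Let $v$ be regular. Then $|\dot V|+|\ddot V|\le\ell R^{-1/2}$. Differentiate $y=(1-V)x+Vx'$ once, and then twice. Each derivative of $y$ is a convex combination of the corresponding derivatives of $x$ and $x'$, plus $O(\ell n^{-1/2})$. There are $O(\log n)$ levels, so the first two derivatives of $x,y,x'$ are $O(\ell n^{-1/2})$. In particular, these points move by at most $\ell/n$.

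Let $\iota_v$ indicate that the arc of $v$ at $b=1$ comes within this distance of a corner. Write each average of $p$ in the form $\int_0^1p(x+t(y-x))\,dt$ and expand under the integral. The values of $t$ affected by a corner have measure at most $\ell/R$. We obtain

$$D(b)=D(1)+\eta D_1+O\big(\ell n^{-\beta'}+\ell\iota_v/(nR)\big),\qquad|D_1|\le\ell n^{-1/2},$$

with $D_1$ independent of $b$. The first term of $\lambda_v$ has the same kind of expansion, with $\iota_v/n$ in place of $\iota_v/(nR)$.

By (4), $|D|\le\ell\min(\varepsilon,R^{-1/2})$. Moreover,

$$\Phi=D\{b(r-RV)+2V-1\}+RD^2\,\Theta(b,V,D),$$

where $\Theta$ and its derivatives up to order two are uniformly bounded, and $|r-RV|\le\ell\sqrt R$. Substitute $V=V(b)$. Then

$$|\partial_b\Phi|+|\partial_b^2\Phi|\le\ell\varepsilon\sqrt R,\qquad|\partial_D\Phi|+|\partial_b\partial_D\Phi|\le\ell\sqrt R,\qquad|\partial_D^2\Phi|\le CR .$$

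Put $\Delta_v(b)=\{\lambda_v(b)-\lambda_v(1)\}\mathbf 1\{v\text{ regular}\}$. In Taylor's formula, the term linear in $\eta$ has negligible average. It follows that

$$|\Delta_v(b)|\le\alpha_v:=\ell\varepsilon\sqrt{R/n},\qquad|E_\eta\Delta_v|\le\varrho_v:=\ell\big\{\sqrt R\,(n^{-\beta'}+\varepsilon/n)+\iota_v/n\big\}.$$

The factor $e^{\lambda_v(b)-\lambda_v(1)}$ is a conditional likelihood ratio. By (9), $E_{P_1}[e^{\Delta_v(b)}\mid\mathcal F_v]-1$ is therefore negligible. Since $\alpha_v\le1$, this implies $|E_{P_1}[\Delta_v(b)\mid\mathcal F_v]|\le C\alpha_v^2$. Orthogonality of martingale differences now yields

$$E_{P_1}\Big|\sum_vE_\eta\Delta_v\Big|\le C\sum_v\alpha_v^2+\Big(E_{P_1}\sum_v\varrho_v^2\Big)^{1/2}\le\ell(\varepsilon^2+n^{1/2-\beta'}).$$

Here we used $\sum_vR\le Cn\log n$ and $E_{P_1}\sum_v\iota_v\le\ell$. The latter holds because the arcs of one level have disjoint interiors and end at sample points. Typically all nodes are regular, so (3) gives (8). ∎

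## 3. Lower bounds for the deficiency

In this section $n$ has its original meaning. Fix any kernel $\mathsf M$ and denote its maximal error over $\Sigma$ by $\delta$. Let $X$ be the Poisson realization and let $Y$ be the output. Both are also regarded as counting measures.

The first obstruction is that numbers of points are integers. The two experiments have equal Fisher information, so an accurate conversion must nearly preserve the scores. Integer-valued measures with different total masses cannot do so at all frequencies. We use integration by parts against a prior, as in the van Trees inequality [15], and Parseval's identity on short arcs, as in discrepancy theory [16].

**Theorem 3 (the loss due to discreteness).** *The deficiency satisfies*

$$\ell\,\delta_n\ge\begin{cases}n^{-\beta/(2\beta+1)},&0<\beta\le1/2,\\ n^{-\beta/2},&1/2\le\beta\le1,\\ n^{1/2-\beta},&\beta\ge1.\end{cases}$$

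**Proof.** Put

$$t=\tfrac1{32}\min\big(n^{-1/2},n^{-1/(2\beta+1)}\big),\qquad K=\lceil t^{-1}\sqrt n\log n\rceil .$$

For $k\ge1$ let $e_k(x)=\sqrt2\cos2\pi kx$ and $e_{-k}(x)=\sqrt2\sin2\pi kx$. Unmarked sums run over $1\le|k|\le K$. Denote

$$a_k=\frac{\max(|k|,1/t)^{-\beta-1/2}}{\log^3n},\qquad q_k=\min(t,1/|k|)^2,\qquad\sigma^2=\sum q_k^2/a_k^2 .$$

Then

$$a_k\le n^{-1/2},\quad\sum q_k\le Ct,\quad\sum q_k^2\le Ct^3,\quad ct^{1-\beta}\le\sigma\le\ell\max(t^{1-\beta},K^{\beta-1}).\tag{10}$$

Let the $\theta_k$ be independent standard normal variables. Let $f=f_\theta$ be the density proportional to $\exp\sum a_k\theta_ke_k$.

A trigonometric polynomial of degree at most $K$ with independent centred Gaussian coefficients of total variance $s^2$ is typically bounded by $Cs\log n$. Apply this, and Bernstein's inequality for derivatives, to each dyadic block of frequencies. We find that $\sum a_k\theta_ke_k$ typically has Hölder norm $O(1/\log n)$. Thus, typically,

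$$f\in\Sigma,\qquad f\le2,\qquad\Big\|\sum\theta_k(q_k/a_k)e_k\Big\|_\infty\le\ell\sigma .\tag{11}$$

Call the law of $(\theta,Y)$ *ideal* when $Y\sim P_f^n$ given $\theta$. It differs from the actual law by at most $\delta$ plus a negligible term. All integrands in (12)–(13) below are polynomially bounded in $n$, $N$ and $|\theta|$. Negligible events therefore contribute negligibly to their expectations.

Write $f(e_k)=\int fe_k$ and $\|u\|_q^2=\sum q_ku_k^2$, and let $|\cdot|$ be the Euclidean norm. Denote

$$u_k^X=X(e_k)-Nf(e_k),\qquad u_k^Y=Y(e_k)-nf(e_k),\qquad I=n\sum q_k\mathrm{Var}_f(e_k),$$

$$v_k=q_ku_k^Y/a_k,\qquad A=\sum\theta_kv_k,\qquad B=\|u^Y\|_q^2-I .$$

Under the ideal law, $A$ and $B$ have mean zero. We claim that, for a suitable $R=\ell\sigma\sqrt n$, typically

$$|A|,\ |B|,\ |v|<R\quad\text{under the ideal law},\qquad\big|\|u^X\|_q^2-I\big|<R .\tag{12}$$

For $A$ and $v$, this follows from (11) and Hoeffding's inequality. Next, $\|u^Y\|_q^2=\sum_{i,j}\kappa(Y_i,Y_j)$, where $\kappa$ is centred in each argument, $|\kappa|\le Ct$ and $\int\kappa(x,y)^2f(y)\,dy\le Ct^3$. The diagonal sum typically deviates from its mean by at most $\ell t\sqrt n$. The off-diagonal sum has martingale differences $2\sum_{j<i}\kappa(Y_i,Y_j)$. By Bernstein's inequality given $Y_i$, their moment norms of order $\log^2n$ are at most $\ell(t^{3/2}\sqrt n+t)$. Burkholder's inequality then gives, typically,

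$$|B|\le\ell(nt^{3/2}+t\sqrt n)\le\ell t^{1-\beta}\sqrt n .$$

For $X$, condition on $N$ and note that typically $|N-n|I/n\le\ell t\sqrt n$. This proves (12). We take $R/\sqrt n$ at least as large as the last bound in (11).

Choose a smooth $\chi_0:\mathbb R\to[0,1]$ equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Put

$$\chi=\chi_0(A/R)\,\chi_0(B/R)\,\chi_0(|v|^2/R^2),\qquad\partial_v=\sum v_k\frac{\partial}{\partial\theta_k}.$$

Under the actual law, $\theta$ and $Y$ are independent given $X$. The logarithmic derivative of the posterior density in $\theta_k$ is $a_ku_k^X-\theta_k$. Also, $\partial u_k^Y/\partial\theta_k=-na_k\mathrm{Var}_f(e_k)$. Integrate $\chi v_k$ by parts and sum over $k$. We get

$$E\Big[\chi\sum q_ku_k^Xu_k^Y\Big]=E[\chi A+\chi I-\partial_v\chi].$$

Hence

$$E\big[\chi\|u^X-u^Y\|_q^2\big]=E\big[\chi(\|u^X\|_q^2-I)\big]+E\big[\chi(B-2A)+2\partial_v\chi\big].\tag{13}$$

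Let us check that $|\partial_v\chi|\le CR$ under (11). We may assume $|v|\le2R$. The function $\varphi=\sum a_kv_ke_k$ then has $\|\varphi\|_2\le2R/\sqrt n$. For every fixed bounded $\psi$ we have $\partial_v\int f\psi=\mathrm{Cov}_f(\psi,\varphi)$. By Bessel's inequality, $|\partial_vu^Y|\le CR\sqrt n$. It follows from (10) and (11) that

$$\big|\partial_v\|u^Y\|_q^2\big|=2\Big|\sum a_kv_k\,\partial_vu_k^Y\Big|\le CR^2,\qquad|\partial_vI|\le CtR\sqrt n\le CR^2,$$

$$|\partial_vA|\le|v|^2+\Big(\sum\theta_k^2q_k^2/a_k^2\Big)^{1/2}|\partial_vu^Y|\le CR^2,\qquad\big|\partial_v|v|^2\big|\le2\sigma|v|\,|\partial_vu^Y|\le CR^3 .$$

These bounds give the assertion.

So the last integrand in (13) is a function of $(\theta,Y)$ bounded by $CR$ under (11). By (12), its ideal mean is negligible. Its actual mean is then at most $CR\delta$, up to a negligible term.

Since $EN=n$, the variable $\|u^X\|_q^2-I$ has mean zero. By (12), the first term on the right of (13) is at most $R\,P(\chi\ne1)\le R\delta$, again up to a negligible term. Thus

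$$E\big[\chi\|u^X-u^Y\|_q^2\big]\le CR\delta+n^{-10}.\tag{14}$$

To bound the left side from below, we may assume $\delta\le1/\log n$. With probability at least $c$, the difference $m=N-n$ lies in $[\sqrt n,2\sqrt n]$. Then $mt\le1/16$.

The function $Z(x)=(X-Y)([x,x+t))$, with arcs taken modulo 1, is integer-valued. Therefore $\int Z^2\ge\int Z=mt$. If $f\le2$, then $m\int_x^{x+t}f\le2mt\le\frac12\sqrt{mt}$. Parseval's identity gives

$$\frac{mt}4\le\int_0^1\Big(Z(x)-m\int_x^{x+t}f\Big)^2dx\le\sum_{|k|\ge1}q_k(u_k^X-u_k^Y)^2 .$$

The mean of $\sum_{|k|>K}q_k(u_k^X)^2$ is at most $4n/K\le4t\sqrt n/\log n$. The same holds for $Y$ under the ideal law. Hence, with actual probability $1-o(1)$, the frequencies above $K$ contribute at most $t\sqrt n/8$ and $\chi=1$.

The left side of (14) is thus at least $ct\sqrt n$, and $\delta\ge t/(\ell\sigma)$. By (10), this is at least $t^\beta/\ell$ for $\beta\le1$ and at least $n^{1/2-\beta}/\ell$ for $\beta\ge1$. ∎

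The second obstruction is the variance of $N$. As in [7, 8], we compare Bayes risks. The decision problem is chosen so that its value is strictly concave in the sample size near $n$.

**Theorem 4 (the loss due to the variance of the sample size).** *For every $\beta>0$, we have $\ell\,\delta_n\ge n^{-2\beta/(2\beta+1)}$.*

**Proof.** Let $d=\lceil n^{1/(2\beta+1)}\rceil$. Take a smooth $\psi\ne0$ supported in $(0,1)$, with $\int\psi=0$ and $|\psi|\le1$. Put $\psi_j(x)=\psi(dx-j)$ and

$$f_\theta=1+\tau\sum_{j=0}^{d-1}\theta_j\psi_j,\qquad\tau=c_0d^{-\beta}.$$

Here $\theta$ has the uniform law $\pi$ on $\{-1,1\}^d$, and $c_0$ is so small that $f_\theta\in\Sigma$.

Let $\mathcal L_x(\theta)$ be the posterior density relative to $\pi$ for a sample $x$. Let $i_k$ be the value of $\log\mathcal L_x(\theta)$ for $k$ observations from $f_\theta$. The posterior is a product over the $d$ cells. Denote its means by $\bar\theta_j$, so that the predictive density is $f_{\bar\theta}$.

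Add two observations $x_1,x_2$. Then

$$i_{k+2}=i_k+\xi_1+\xi_2+\zeta,\qquad\xi_a=\log(f_\theta/f_{\bar\theta})(x_a).$$

The term $\zeta$ vanishes unless both points fall in one cell $j$. In that case

$$\zeta=-\log\Big\{1+\tau^2(1-\bar\theta_j^2)\frac{\psi_j}{f_{\bar\theta}}(x_1)\frac{\psi_j}{f_{\bar\theta}}(x_2)\Big\}.$$

Let $E'$ denote expectation given $\theta$ and the first $k$ observations. Since $\int\psi_jf_\theta/f_{\bar\theta}=O(\tau/d)$, expansion of the logarithm gives

$$|E'\zeta|+|E'\zeta\xi_a|+E'\zeta^2\le C\tau^4/d,\qquad E'\xi_a\asymp\frac{\tau^2}d\sum_j(\theta_j-\bar\theta_j)^2 .\tag{15}$$

For $k\le2n$, changing one sign changes the law of the sample by a bounded Kullback–Leibler divergence. Hence $E(\theta_j-\bar\theta_j)^2\ge c$, and

$$E\xi_1\xi_2=E(E'\xi_1)^2\ge c\tau^4 .\tag{16}$$

Put $M=Ei_n$ and $R=\sqrt d\log^3n$. If $|k-n|\le\sqrt n\log n$, then typically $|i_k-M|\le R/2$. To see this, condition on the cell counts, which are independent of $\theta$. Then $i_k$ is a sum of $d$ independent terms $\log(1+\theta_j\bar\theta_j)$. Each is at most $\log2$, and $(1+\theta_j\bar\theta_j)^{-1}$ has conditional mean 1. Bernstein's inequality bounds the typical deviation from the conditional mean by $\sqrt d\log n$. That mean changes by $O(\tau^2)$ when one count changes by one. By McDiarmid's inequality, it typically differs from $M$ by $O(\tau^2\sqrt n\log n)=o(R)$.

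Define the nondecreasing function

$$\Psi(z)=1-\frac{(M+R-z)^2}{4R^2}\quad\text{for }|z-M|\le R,$$

continued by 0 on the left and by 1 on the right. The function $\Phi(w)=\int_0^w\Psi(\log s)\,ds$ is convex. Consider the decision problem in which one names an $n$-point sample $y$ and gains

$$U(\theta,y)=\Phi'(\mathcal L_y(\theta))-E_\pi[\mathcal L_y\Phi'(\mathcal L_y)-\Phi(\mathcal L_y)]\in[-1,1].$$

Given data $x$, the expected gain is

$$E_\pi[\Phi(\mathcal L_y)+\Phi'(\mathcal L_y)(\mathcal L_x-\mathcal L_y)]\le E_\pi\Phi(\mathcal L_x),$$

with equality for $y=x$. Let $V_k$ be the mean of the right side for $k$ observations. Using the output of $\mathsf M$ as the decision, we obtain

$$V_n-2\delta\le EV_N .\tag{17}$$

Let $\mathcal E$ be an independent standard exponential variable. Then $V_k=E[e^{-i_k}\Phi(e^{i_k})]=E\Psi(i_k-\mathcal E)$. For $|k-n|\le\sqrt n\log n$ it follows that, up to a negligible term,

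$$V_k=1-\frac{G_k}{4R^2},\qquad G_k=ET_k^2,\qquad T_k=i_k-\mathcal E-M-R .$$

By (15) and (16), and because $E|T_k|\le CR=o(d)$,

$$G_{k+2}-2G_{k+1}+G_k=E\big[2\xi_1\xi_2+\zeta^2+2\zeta(\xi_1+\xi_2+T_k)\big]\ge c\tau^4 .$$

Sum these second differences and use $EN=\mathrm{Var}\,N=n$. Values of $N$ outside the stated range contribute negligibly. We get

$$V_n-EV_N\ge cn\tau^4/R^2\ge\varepsilon^2/\ell .$$

Together with (17), this completes the proof. ∎

We can now assemble (2). For $\beta\le1/2$, combine (1) with Theorem 3. For $1/2<\beta\le1$, combine Theorems 1 and 3. For $\beta>1$, Theorems 2–4 show that, up to logarithmic factors, $\delta_n$ has the order

$$n^{1/2-\beta}+n^{-2\beta/(2\beta+1)}.$$

The two exponents coincide when $4\beta^2-4\beta-1=0$, that is, at $\beta=(1+\sqrt2)/2$.

## 4. Numerical comparison

Table 1 compares the exponent of the earlier bound (1) with the exact exponent in (2).

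**Table 1.** Exponents of $1/n$.

| $\beta$ | 0.5 | 0.75 | 1 | 1.1 | $(1+\sqrt2)/2$ | 2 |
|---|---|---|---|---|---|---|
| Bound (1) | 0.250 | 0.300 | 0.333 | 0.344 | 0.354 | 0.400 |
| $\gamma(\beta)$ | 0.250 | 0.375 | 0.500 | 0.600 | 0.707 | 0.800 |

The last column corresponds to second-order kernels, such as the Epanechnikov kernel used in [2]. There the bound $n^{-2/5}$ is replaced by the exact rate $n^{-4/5}$, up to logarithms.

## 5. Conclusion

The agreement between intensity and density estimation found in [2] for one estimator has a sharp quantitative form for all bounded losses. For Hölder shapes bounded away from zero with $\beta\ge(1+\sqrt2)/2$, the worst-case price of a Poisson sample size equals the optimal mean-square error rate, up to logarithms. For rougher shapes the price is polynomially larger, because counts of points are integers. For $\beta\le1/2$, the earlier exponent cannot be improved even in this one direction.

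The exact logarithmic factors are not determined here. Intensities that approach zero and processes in several dimensions are also outside the scope of the theorems.
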